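# A Geometric Criterion for Global Control of Euler–Lagrange Systems with Unknown Time-Varying Input Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which fully actuated Euler–Lagrange systems, with the usual bounds on inertia, Coriolis and gravity terms, can be controlled from every initial state when the input delay varies arbitrarily within an interval. If speed is bounded by a constant multiple of displacement plus force (the Landau property), a model-free position feedback damps every initial velocity exponentially to a bounded level, for any given delay bound. Below a delay limit independent of the initial state, it also tracks globally with an error quadratic in the delay bound. Conversely, the property is necessary for such damping by linear controllers with bounded nonlinear terms. If a frictionless system has a closed geodesic satisfying two explicit conditions, no causal controller achieves global ultimate boundedness, even with unlimited torque, an exact model and no disturbance. For frictionless systems whose inertia is constant outside a ball, these results give an exact criterion over all causal controllers: global control is possible for all $C^1$-nearby inertia matrices if and only if every geodesic escapes to infinity.

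**Index Terms:** Euler–Lagrange systems, input delay, ultimate boundedness, closed geodesic, wheeled mobile robot.

## I. Introduction

### A. Background and Motivation

Computation and communication delay the torque commands of a mechanical system by an amount that is rarely known or constant. A designer therefore needs the maximum allowable delay, and needs to know whether it is valid for all initial states.

For linear plants, predictor feedback tolerates small delay variations of arbitrary rate [2]. For forward complete nonlinear plants, predictors give global results when the delay is constant and known [3], or constant and unknown with a measured actuator state [4]. For uncertain Euler–Lagrange and related systems, the designs for constant [5], known time-varying [6] and unknown slowly varying [7] delays are semiglobal. Robustness of a stabilizing feedback to small delays is also, in general, semiglobal [8].

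Roy and Kar [1] posed the problem for an unknown, arbitrarily varying delay and an unknown uncertainty bound. Their maximum allowable delay does not involve the initial state. However, they assume a constant bound on a lumped term containing the delayed control and the difference between present and delayed Coriolis forces. This is a hypothesis on the closed-loop trajectory. It leaves open which plants have a positive global delay limit at all.

Without input delay, filtered position feedback gives global regulation [9], and has been developed for global tracking [10]. A recent model-free design uses an artificial measurement delay, for initial states inside a funnel [11]. On the negative side, Zhao, Zhu and Guo [12] use a rotationally symmetric inertia matrix to defeat all scalar-gain PID controllers. That result concerns one controller family and no delay.

### B. Contribution

The question is answered here in terms of the free motions of the plant.

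(i) An open-loop inequality, the Landau property, is sufficient for global tracking below a delay limit independent of the initial state (Theorem 1). Among linear controllers with bounded nonlinear terms, it is necessary and sufficient for exponential damping with finite disturbance gain (Theorem 2).

(ii) In a frictionless system, one suitable closed geodesic defeats every causal controller, for every delay interval of positive length (Theorem 3). With two degrees of freedom, any elliptic closed geodesic suffices.

(iii) For frictionless systems with constant inertia outside a ball, escape of all geodesics is necessary and sufficient for global control that survives $C^1$-small changes of the inertia. The controller is unrestricted (Theorem 4).

(iv) The Landau property holds for two-link arms and for a wheeled mobile robot (WMR), and fails for some three-link arms.

Several ideas are borrowed. The inequality is a nonlinear form of Landau's [13]. Deriving decay from observability follows Haraux [14], and the role of trapped geodesics parallels geometric control of waves [15]. The filter is that of [9], and the saturation argument is in the manner of [16]. One-sided controllability follows [17]. Closing geodesics and perturbing their Jacobi equations go back to [18], [19].

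### C. Notations

The Euclidean norm is $\|\cdot\|$, and $z_h(t)=z(t-h(t))$. On an interval $\mathcal I$, $\|z\|_{\mathcal I}$ is the essential supremum of $\|z\|$, and $\operatorname{osc}_{\mathcal I}z$ is the diameter of $z(\mathcal I)$. The map $\operatorname{sat}(z)=z/\max(1,\|z\|)$ is 1-Lipschitz. A *curve* has a locally Lipschitz derivative. The letter $K$ denotes positive constants that may change from line to line.

### D. Organization

Section II contains the problem, the controller and the four theorems. Section III applies them to robots, and Section IV concludes.

## II. Controller Design

### A. Problem Formulation and Objective Definition

Consider
$$F[q]+g(q)=\tau(t-h(t))+d(t),\qquad F[q]:=M(q)\ddot q+C(q,\dot q)\dot q, \tag{1}$$
where $q\in\mathbb R^n$, $d$ is a disturbance, and $\tau=0$ at negative times. The tracking error is $e=q-q^d$, where $\dot q^d$ and $\ddot q^d$ are bounded.

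**Assumption 1.** $M=M^T$, $C$ and $g$ are smooth, $C(q,v)$ is linear in $v$, and $\dot M=C+C^T$. For positive constants,
$$m_1I\le M\le m_2I,\qquad \|C(q,v)\|\le k_c\|v\|,\qquad \|g\|\le k_g .$$

**Assumption 2.** The delay is any Borel function with values in $[\underline h,\bar h]$, where $0\le\underline h<\bar h$. In particular, commands may arrive out of order.

The *speed* is $|\dot q|_q=(\dot q^TM(q)\dot q)^{1/2}$, and a *free motion* solves $F[q]=0$. The system is *holonomic* if $C$ is formed from the Christoffel symbols of $M$ and $g=\nabla U$. Its free motions are then the geodesics of $M$. Viscous friction is not part of $F$, but Theorem 1 admits it through $d$.

A *controller* is any deterministic rule that computes $\tau(t)$ from the reference and the state on $[0,t]$, and gives a locally bounded Borel signal along every curve. It may be discontinuous, adaptive or model based. There are two objectives.

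**O1:** There is $b$ such that every solution satisfies $\limsup_{t\to\infty}(\|e\|+\|\dot e\|)\le b$, for every initial state, delay and admitted disturbance.

**O2:** There are $K,\lambda>0$ such that, for every constant $q^d$, initial state, delay and bounded $d$,
$$\|\dot q(t)\|\le K\Big(\exp(-\lambda t)\big(\|e(0)\|+\|\dot q(0)\|\big)+\|d\|_{[0,\infty)}+1\Big). \tag{2}$$

Three elementary facts will be used. First, skew symmetry gives
$$\Big|\frac{d}{dt}|\dot q|_q\Big|\le \|F[q]\|/\sqrt{m_1}. \tag{3}$$
Second, on an interval $\mathcal I$ of length $\theta$,
$$\|\dot z\|_{\mathcal I}\le \operatorname{osc}_{\mathcal I}z/\theta+\theta\|\ddot z\|_{\mathcal I}. \tag{4}$$
Third, with $\varpi=M\dot q-Z$ and $Z(0)=0$, the equation $F[q]=f+\dot Z$ becomes
$$\dot q=M^{-1}(\varpi+Z),\qquad \dot\varpi=C(q,\dot q)^T\dot q+f. \tag{5}$$
Hence, on a compact interval, $(q,\dot q)$ depends continuously on $Z$ in the uniform norm, however large $\dot Z$ is. The same holds with gravity included.

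### B. The Landau Property

**Definition 1.** System (1) has the *Landau property* if there is $\Lambda$ such that every curve on a unit interval $\mathcal I$ satisfies
$$\|\dot q\|_{\mathcal I}\le\Lambda\big(\operatorname{osc}_{\mathcal I}q+\|F[q]\|_{\mathcal I}\big). \tag{L}$$

Replacing $q(t)$ by $q(Tt)$ multiplies $F$ by $T^2$. So on intervals of length $T$, (L) reads $\|\dot q\|\le\Lambda(\operatorname{osc}q/T+T\|F[q]\|)$. In particular, (L) excludes nonconstant free motions that are bounded on $[0,\infty)$.

**Lemma 1.** *(a) If (L) holds with $1$ added inside the bracket, then it holds without it, with a constant depending only on $\Lambda,m_1,k_c$.*

*(b) Under (L), there are $\nu_0,K>0$ such that, on unit intervals with $\nu:=\|\dot q^d\|_{\mathcal I}+m_2\|\ddot q^d\|_{\mathcal I}\le\nu_0$,*
$$\|\dot e\|_{\mathcal I}\le K\big(\operatorname{osc}_{\mathcal I}e+\|M(q)\ddot e+C(q,\dot q)\dot e\|_{\mathcal I}\big). \tag{6}$$

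*Proof.* Put $u=\|\dot q\|_{\mathcal I}$.

(a) Let $B$ be the bracket in (L). If $B\ge1$, then $u\le2\Lambda B$. Otherwise $u\le2\Lambda$. Apply (4) on subintervals of length $\theta=\min(1,m_1/(4k_c\Lambda))$:
$$u\le B/\theta+\theta(B+k_cu^2)/m_1\le KB+u/2 .$$

(b) Let $B$ be the bracket in (6). By (L), $u\le\Lambda(B+\nu+k_c\nu u)$, so $u\le2\Lambda(B+\nu)$ for small $\nu_0$. If $B\ge\nu$, this gives (6). Otherwise $u\le4\Lambda\nu_0\le m_1/(2k_c)$ for small $\nu_0$, and (4) gives $\|\dot e\|_{\mathcal I}\le KB+\|\dot e\|_{\mathcal I}/2$. ∎

### C. Filtered Position Controller and Stability Analysis

At high speed, Coriolis forces can reverse the velocity many times within one delay interval. The controller therefore acts on a slow average of the velocity:
$$\tau=-\frac{1}{T^2}\big(w+\alpha\operatorname{sat}(e)\big),\qquad w=e-z,\qquad T\dot z=e-z,\qquad z(0)=e(0). \tag{7}$$

**Theorem 1.** *Let Assumptions 1 and 2 and (L) hold. Suppose $\|\dot q^d\|\le V$, $\|\ddot q^d\|\le V^2$ and $\|d\|\le c_0+c_1\|\dot q\|$, and put*
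$$\Omega=V+c_1,\qquad c=c_0+k_g+\Omega V .$$
*There are $\alpha,\varepsilon,\lambda,K>0$, depending only on $m_1,m_2,k_c,\Lambda$, such that the following holds for (7) whenever $\bar h\le\varepsilon T$ and $T\Omega\le\varepsilon$.*

*(a) Every solution exists for all time and satisfies*
$$\|\dot e(t)\|\le K\big(\exp(-\lambda t/T)\|\dot e(0)\|+Tc+1/T\big).$$

*(b) If also $T\sqrt c\le\varepsilon$, then*
$$\limsup_{t\to\infty}\big(\|e\|+T\|\dot e\|\big)\le KT^2c,$$
*uniformly over delays, disturbances and bounded sets of initial states.*

*Thus $T=\bar h/\varepsilon$ achieves O2 for every $\bar h$. It achieves O1, with position error at most $K\bar h^2c$, whenever*
$$\bar h\le\varepsilon^2/\max(\Omega,\sqrt c). \tag{8}$$

*Proof.* Measuring time in units of $T$ replaces $(\bar h,\Omega,c)$ by $(\bar h/T,T\Omega,T^2c)$. So take $T=1$. Until they are fixed in Step 3, $\alpha,\varepsilon\le1$ are small, and the constants do not depend on them.

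Put $\varphi=\alpha\operatorname{sat}(e)$ and $X^2=\dot e^TM\dot e+\|w\|^2$, and extend $w,\varphi,X$ by zero to negative times. Then
$$M\ddot e+C\dot e=-w+\rho,\qquad \dot w=\dot e-w,\qquad \rho=w-w_h-\varphi_h+\sigma,$$
where $\sigma=d-g-M\ddot q^d-C\dot q^d$ satisfies $\|\sigma\|\le K(c+\varepsilon X)$. Skew symmetry gives
$$X\dot X=-\|w\|^2+\dot e^T\rho. \tag{9}$$

**Step 1: Dissipation over a unit interval.** Let $t\ge1$, $\mathcal I=[t-1,t]$, $W=\|w\|_{\mathcal I}$ and $R=\|\rho\|_{\mathcal I}$. Since $\dot e=\dot w+w$, we have $\operatorname{osc}_{\mathcal I}e\le3W$. By (6), for some $K_1\ge1$,
$$\|X\|_{\mathcal I}+\|\dot w\|_{\mathcal I}\le K_1(W+R).$$
If $W>R$, then $w$ is $2K_1W$-Lipschitz on $\mathcal I$, so $\|w\|\ge W/2$ on a subinterval of length $1/(4K_1)$. In either case $W^2\le16K_1\int_{\mathcal I}\|w\|^2+R^2$. Hence, for some $K_2>1$,
$$\|X\|_{\mathcal I}^2\le K_2\Big(\int_{\mathcal I}\|w\|^2+R^2\Big).$$
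Integrating (9) and using Young's inequality gives
$$X(t)^2\le X(t-1)^2-\|X\|_{\mathcal I}^2/K_2+KR^2\le(1-1/K_2)X(t-1)^2+KR^2 .$$

**Step 2: The delay.** The signal $w$ is continuous and $\|\dot w\|\le KX$. Therefore
$$R\le K\varepsilon\|X\|_{[t-2,t]}+Kc+\|\varphi\|_{[t-2,t]} .$$
For all small $\varepsilon$ and a fixed $\vartheta<1$, it follows that
$$X(t)\le\vartheta\|X\|_{[t-2,t]}+K\big(c+\|\varphi\|_{[t-2,t]}\big),\qquad t\ge1. \tag{10}$$
Also $\dot X\le\|\rho\|/\sqrt{m_1}$ by (9). Gronwall's inequality excludes finite escape and gives $\|X\|_{[0,1]}\le K(X(0)+c+\alpha)$.

The numbers $S_j=\|X\|_{[2j-1,2j+1]}$ satisfy $S_j\le\vartheta\max(S_{j-1},S_j)+K(c+\alpha)$. Induction gives
$$X(t)\le K\big(\exp(-\lambda t)X(0)+c+\alpha\big), \tag{11}$$
which proves (a).

**Step 3: The position.** Put $y=e-w+M\dot e$, so that $\|y-e\|\le KX$. Differentiation gives
$$\dot y=C^T\dot e+\rho=-\alpha\operatorname{sat}(y)+\zeta,$$
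where, for $t\ge1$,
$$\|\zeta\|\le K(X+\varepsilon+\alpha)\|X\|_{[t-1,t]}+Kc .$$
Take the suprema of $X$, $\|\alpha\operatorname{sat}(y)\|$ and $\|\zeta\|$ over all solutions starting in a given bounded set. Let $\bar X,\bar P,\bar\zeta$ be their upper limits as $t\to\infty$. These are finite by (11).

From (10), $\bar X\le K(c+\bar P+\alpha\bar X)$, so $\bar X\le K(c+\bar P)$ for small $\alpha$. Since $\bar P\le\alpha$ and $c\le\varepsilon^2$, we get $\bar\zeta\le K(\alpha+\varepsilon)\bar P+K_3c$. Fix first $\alpha$ and then $\varepsilon$ so that
$$\bar\zeta\le\bar P/2+K_3c<\alpha .$$
The inequality $\frac{d}{dt}\|y\|\le-\alpha\min(1,\|y\|)+\|\zeta\|$ now gives $\alpha\limsup\|y\|\le\bar\zeta$, uniformly. Thus $\bar P\le\bar\zeta\le2K_3c$. Both $\bar X$ and $\limsup\|y\|$ are then at most $Kc$, which proves (b). ∎

**Remark 1.** The last case in Lemma 1(b) used only $\|\dot q\|\le m_1/(2k_c)$. By (11) and continuation, this bound persists if $X(0)$, $\alpha$ and $\varepsilon$ are small. So even without (L), part (b) holds for initial states with $T\|\dot e(0)\|\le\varepsilon$, for suitable constants. Every plant tolerates initial speeds of order $1/\bar h$ when $\bar h$ is small.

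### D. Necessity of the Landau Property

Consider controllers with the following property. For each $S$ there is $L_S$ such that, for all constant references and along all curves,
$$\Big\|\int_0^t\tau\Big\|\le L_S\big(1+\|e\|_{[0,t]}\big),\qquad t\le S. \tag{12}$$
This holds for (7). It also holds for linear time-invariant feedback of $(e,\dot e)$ with zero initial controller state, including PD, PID and linear predictors, because integration turns $\dot e$ into $e$. Any bounded term may be added, such as gravity compensation or switching with bounded gain.

**Theorem 2.** *Under Assumptions 1 and 2, the following are equivalent:*

1. *the Landau property holds;*
2. *for every delay interval, a controller satisfying (12) achieves O2;*
3. *for some delay interval, a controller satisfying (12) achieves O2.*

*Proof.* By Theorem 1, only 3 ⇒ 1 remains. The idea is that a rapidly sweeping delay replaces the command by its average.

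With the constants of (2), choose $S$ so that $K\exp(-\lambda S)\le\frac12\sqrt{m_1/m_2}$. Let $q^*$ be any curve on $[0,S]$, and put $f=F[q^*]$, $A=\operatorname{osc}q^*$ and $\bar f=\|f\|_{[0,S]}$. Start (1) from the initial state of $q^*$, with $q^d=q^*(0)$. By (5), there is $\eta>0$ such that $F[q]=f+\dot Z$ and $\|Z\|_{[0,S]}\le\eta$ keep $(q,\dot q)$ within distance 1 of $(q^*,\dot q^*)$.

Let $\delta=(\bar h-\underline h)/2$ and $\mathcal I_j=[j\delta,(j+1)\delta)$. The window $\mathcal I_j+\bar h-\delta$ begins no earlier than $\mathcal I_j$ ends. Throughout this window, every point of $\mathcal I_j$ is an admissible value of $t-h(t)$.

On the window, let $t-h(t)$ sweep $\mathcal I_j$ at a constant rate $N_j$ times, and let $\bar\tau$ be the mean of $\tau$ on $\mathcal I_j$. Before the first window, take $h=\bar h$ and $\bar\tau=0$. The function $Z=\int_0^t(\tau_h-\bar\tau)$ vanishes after each sweep. Choosing the $N_j$ successively large enough ensures $\|Z\|\le\eta$.

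Take $d=f+g(q)-\bar\tau$ on $[0,S]$, and $d=0$, $h=\bar h$ afterwards. Then $F[q]=f+\dot Z$ on $[0,S]$, so $\|e\|\le A+1$ there. By (12), $\|\bar\tau\|\le2L_S(A+2)/\delta$. Now (2) gives
$$\|\dot q^*(S)\|\le\tfrac12\sqrt{m_1/m_2}\,\|\dot q^*(0)\|+K(A+\bar f+1).$$
So the final speed of $q^*$ is at most half its initial speed plus $K(A+\bar f+1)$. By (3), the speed varies by at most $K\bar f$. Hence $\|\dot q^*\|_{[0,S]}\le K(A+\bar f+1)$, with $K$ independent of $q^*$. Rescaling time and Lemma 1(a) give (L). ∎

### E. An Obstruction for All Controllers

Let (1) be holonomic, and let $\gamma$ be a unit-speed closed geodesic in $\mathbb R^n$ of period $\ell$. Its normal Jacobi fields form a space of dimension $2n-2$. Its *multipliers* are the eigenvalues of the shift $J\mapsto J(\cdot+\ell)$ on this space.

**Definition 2.** The geodesic $\gamma$ is a *trap* if:

- **(T1)** no multiplier is real and positive;
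- **(T2)** neither $\dot\gamma$ nor any nonzero normal Jacobi field stays in a linear hyperplane of $\mathbb R^n$ for all $s\ge0$.

**Remark 2.** The momentum $M\dot\gamma$ cannot stay parallel to one vector $a$, since $a^T\dot\gamma$ would then never vanish. For $n=2$ this makes (T2) automatic. Indeed, a nonzero normal Jacobi field has isolated zeros, so $a^TJ\equiv0$ would force $M\dot\gamma\parallel a$. Also, a closed regular curve does not lie in a line.

**Theorem 3.** *Let (1) be holonomic, satisfy Assumptions 1 and 2, and have a trap. There is $K$, depending only on the plant, with the following property. For each*
$$v\ge K\Big(1+\frac1{\bar h-\underline h}\Big)$$
*there is an initial state of speed $v$ such that, for every controller, some delay keeps the speed at least $v/2$ for all time, with $d=0$. Hence no controller achieves O1.*

A large enough constant torque would pull the system away from $\gamma$. The proof prevents this. Before it has to deliver a new command permanently, the delay alternates the old and new commands in phase with the orbit, as in a synchrotron. This raises the energy until the new command is a small perturbation.

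Put $p=M\dot q$ and $H=\frac12p^TM^{-1}p$. Measuring time in units of $1/v$ gives the scaled system
$$q'=\partial_pH,\qquad p'=-\partial_qH-\mu g(q)+\theta,\qquad \mu=v^{-2},\quad\theta=\tau_h/v^2. \tag{13}$$
Let $x_0=(q_0,p_0)$ be the initial state of $\gamma$. Let $\Sigma$ be the section $p_0^T(q-q_0)=0$ near $x_0$, which is transversal to the flow.

For small constant $(\theta,\mu)$, the return map has a fixed point $x(\theta,\mu)\in\Sigma$ of speed 1, depending smoothly on $(\theta,\mu)$. To see this, use $H$ as one coordinate on $\Sigma$ and start at $H=1/2$. Since 1 is not a multiplier, the implicit function theorem makes the other coordinates return to their initial values. Conservation of $H+\mu U-\theta^Tq$ then makes $H$ return as well.

**Lemma 2.** *There are $\epsilon,\kappa,L>0$ such that the following holds for $\|\theta\|,\mu\le\epsilon$, $0<r\le\epsilon$ and $\|a\|=1$. If $x,x'\in\Sigma$ lie within $\kappa r$ of $x(\theta,\mu)$, then an input switching finitely often between $\theta$ and $\theta+ra$ steers (13) from $x$ to $x'$ within time $L$, with speed at least $3/4$.*

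*Proof.* Fix a unit vector $a_0$. Let $\Phi(s)$ be the linearized geodesic flow from $x_0$, and let $\Pi$ project onto $T\Sigma$ along the flow direction. We claim that the vectors $\Pi\Phi(s)^{-1}(0,a_0)$, $s>0$, positively span $T\Sigma$.

Otherwise some nonzero linear functional vanishes on the flow direction and is nonnegative on all $\Phi(s)^{-1}(0,a_0)$. Write it as $\omega(\xi_0,\cdot)$, where $\omega((q,p),(\tilde q,\tilde p))=q^T\tilde p-p^T\tilde q$. Then $dH(\xi_0)=0$. So the position part of $\Phi(s)\xi_0$ is $b\dot\gamma+J$, with $b$ constant, $J$ a normal Jacobi field and $(b,J)\ne0$. Since $\Phi$ preserves $\omega$,
$$a_0^T\big(b\dot\gamma(s)+J(s)\big)\ge0,\qquad s\ge0. \tag{14}$$

Pólya's theorem [20, §2.24] states that a real polynomial positive on $[0,\infty)$ has all coefficients positive after multiplication by a high power of $1+z$. By (T1), it applies to the characteristic polynomial of the shift. The Cayley–Hamilton theorem then gives $\pi_0,\dots,\pi_k>0$ with $\sum_j\pi_jJ(s+j\ell)=0$.

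Summing (14) with these weights gives $b\,a_0^T\dot\gamma\ge0$. The function $a_0^T\dot\gamma$ has mean zero and is not identically zero, so $b=0$. The terms $\pi_ja_0^TJ(s+j\ell)$ are now nonnegative with sum zero. Thus $a_0^TJ=0$, and $J=0$ by (T2). This contradiction proves the claim.

Consequently there are $0<s_1<\dots<s_m<N\ell$, with $N$ an integer, such that
$$G_i=\Pi\Phi(N\ell)\Phi(s_i)^{-1}(0,a_0)$$
positively span $T\Sigma$. Express plus and minus each basis vector as a nonnegative combination of the $G_i$. This gives a continuous map $\beta:T\Sigma\to[0,\infty)^m$ with $\sum\beta_i(\xi)G_i=\xi$ and $\|\beta(\xi)\|\le K\|\xi\|$.

Starting from $x$, apply $\theta+ra$ on the intervals $[s_i,s_i+\beta_i(\xi)]$ and $\theta$ elsewhere. Let $\Psi(\xi)$ be the crossing of $\Sigma$ near time $N\ell$. By the variational equation, its derivative with respect to the $i$th pulse length is $r(G_i+o(1))$ as $(x,\theta,\mu,r,a,\beta)\to(x_0,0,0,0,a_0,0)$. Hence, for a small fixed $b_0$, small $\epsilon$ and $a$ near $a_0$,
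$$\|\Psi(\xi)-\Psi(0)-r\xi\|\le rb_0/2\qquad\text{for }\|\xi\|\le b_0 .$$
Also $\|\Psi(0)-x'\|\le K\kappa r\le rb_0/2$ for small $\kappa$.

The continuous map $\xi\mapsto\xi-(\Psi(\xi)-x')/r$ therefore sends the ball of radius $b_0$ into itself. Brouwer's theorem gives $\Psi(\xi)=x'$. The speed bound holds for small $\epsilon$. A finite cover of the unit sphere makes the constants independent of $a$. ∎

Decrease $\epsilon$ so that the periodic orbits through $x(\theta,\mu)$ have period at most $2\ell$ and speed at least $3/4$. Call $(u,v)$ *admissible* if $\|u\|\le\epsilon v^2$ and $v^2\ge1/\epsilon$. Let $Y(u,v)$ be the unscaled state corresponding to $x(u/v^2,1/v^2)$. It has speed $v$ and is periodic under the constant torque $u$.

**Lemma 3.** *Let $(u,v)$ be admissible, let $u'\in\mathbb R^n$ be arbitrary, and put $v'^2=v^2+\|u'-u\|/\epsilon$. Then $(u',v')$ is admissible. An input switching finitely often between $u$ and $u'$ steers $Y(u,v)$ to $Y(u',v')$ within time $K/v$, with speed at least $v/2$. The constant $K$ depends only on the plant.*

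*Proof.* We may assume $D=\|u'-u\|>0$. Put $a=(u'-u)/D$. The pairs
$$u_\sigma=u+\sigma a,\qquad v_\sigma^2=v^2+\sigma/\epsilon,\qquad 0\le\sigma\le D,$$
are all admissible.

First allow every torque in the segment $[u,u']$. At a given $\sigma<D$, set
$$r=\min\big(\epsilon,\;D/(2v_\sigma^2)\big),\qquad \sigma^+=\min\big(D,\;\sigma+\kappa'rv_\sigma^2\big).$$
At least one of $u_\sigma\pm rv_\sigma^2a$ lies in the segment. In the scale $v_\sigma$, the states $Y(u_\sigma,v_\sigma)$ and $Y(u_{\sigma^+},v_{\sigma^+})$ differ by at most $K\kappa'r$, because $x(\cdot,\cdot)$ is smooth. For a small fixed $\kappa'$, Lemma 2 connects them within time $L/v_\sigma$.

Each step except the last either multiplies $v_\sigma^2$ by $1+\kappa'$ or advances $\sigma$ by $\kappa'D/2$. So the process ends. The durations of the steps of the first kind are bounded by a geometric series, and there are at most $2/\kappa'$ steps of the second kind. The total time is at most $K/v$, whatever $D$ is.

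Now replace this piecewise constant input by fast pulse-width modulation between $u$ and $u'$. By (5) and transversality, the trajectory crosses the section arbitrarily close to $Y(u',v')$, at nearly the same time. Apply Lemma 2 once more, with $\theta=u'/v'^2$, $r=D/v'^2\le\epsilon$ and direction $-a$. This removes the remaining error using only $u'$ and $u$. ∎

*Proof of Theorem 3.* Let $\delta=(\bar h-\underline h)/2$, $t_j=\underline h+j\delta$ and $u_j=\tau(j\delta)$, so that $u_{-1}=0$. Start at $Y(0,v)$, put $v_{-1}=v$, and take $h=\bar h$ before $t_0$.

Suppose that at time $t_j$ the state lies on the periodic orbit through $Y(u_{j-1},v_{j-1})$, where the pair is admissible and $v_{j-1}\ge v$. This holds for $j=0$. By causality, $u_j$ is already determined. Throughout $[t_j,t_{j+1})$, both $t-(j-1)\delta$ and $t-j\delta$ are admissible delays. So the delay can select $u_{j-1}$ or $u_j$ at each instant.

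Hold $u_{j-1}$ until the state reaches $Y(u_{j-1},v_{j-1})$, apply Lemma 3, and then hold $u_j$. The first two operations take at most $(2\ell+K)/v\le\delta$. The hypothesis is restored at $t_{j+1}$, and the speed stays at least $v/2$. Since $v$ can be arbitrarily large, O1 fails. ∎

**Remark 3.** For $\underline h=0$ and small $\bar h$, Remark 1 shows that the order $1/\bar h$ of this speed threshold is sharp.

### F. An Exact Criterion over All Controllers

**Lemma 4.** *Suppose a nonconstant geodesic stays in a compact subset of an open ball $B$ for $s\ge0$. Then there are smooth inertia matrices, equal to $M$ outside $B$ and arbitrarily $C^1$-close to $M$, that have a trap.*

*Proof.* Necessarily $n\ge2$.

**Step 1: Closing.** By compactness, the geodesic has arbitrarily close states at arbitrarily distant times. Blending the two corresponding unit arcs gives a closed curve in $B$ with geodesic curvature below any given $\eta$. After a $C^2$-small perturbation, the curve lies in no affine hyperplane. It is also embedded if $n\ge3$, and has only transversal double points if $n=2$.

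At a double point, write each branch as a graph in Fermi coordinates along its tangent geodesic. Multiply the graph by a cutoff that vanishes near the point, on a sufficiently small scale. The branches become geodesic near the crossing, and the curvature vector $k(s)$ remains bounded by $K\eta$.

In normal coordinates $(s,y)$ on a tube of width $\varrho$, put
$$\psi=\chi(|y|/\varrho)\langle k(s),y\rangle,$$
where $\chi$ is a cutoff equal to 1 near zero. This is well defined for small $\varrho$, since $k$ vanishes near crossings. On the curve, $\psi=0$ and $\nabla\psi=k$. So the curve is a geodesic $\gamma$ of $\exp(2\psi)M$, and $\|\psi\|_{C^1}\le K\eta+O(\varrho)$.

**Step 2: Condition (T1).** Apply a second conformal change, with $\psi=\frac12\chi(|y|/\varrho)\langle Q(s)y,y\rangle$, where $Q$ is symmetric and vanishes near crossings. Its $C^1$ norm is $O(\varrho)$. It preserves $\gamma$ and parallel transport along $\gamma$. It changes the normal Jacobi equation $J''+\mathcal RJ=0$ by replacing $\mathcal R$ with $\mathcal R-Q$.

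We can therefore arrange $\mathcal R=b^2I$, except on arbitrarily short arcs on which it stays uniformly bounded. The multipliers are then arbitrarily close to $\zeta\exp(\pm ib\ell)$, where $\zeta$ runs over the eigenvalues of the orthogonal normal holonomy. Choose $b>0$ so that none of these unit complex numbers equals 1. Then (T1) holds, and it survives small changes of $Q$.

**Step 3: Condition (T2).** By Remark 2, only $n\ge3$ remains, and we can choose $0=s_0<s_1<\dots<s_{3n}<\ell$ with the momenta at $s_1,\dots,s_{3n}$ pairwise nonparallel. Each $a\ne0$ then annihilates the normal space for at most one of these $3n$ indices.

Fix $a$ and nonzero initial data for $J$. For every other index $i$, a variation $\delta Q$ supported in $(s_{i-1},s_i)$ changes $a^TJ(s_i)$ to first order and leaves the earlier values fixed. Indeed,
$$\delta J(s_i)=\int\Gamma(s_i,s)\,\delta Q(s)J(s)\,ds,$$
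where the Green kernel $\Gamma(s_i,s)$ is invertible for $s$ just below $s_i$. Concentrate $\delta Q$ near such an $s$ with $J(s)\ne0$. There $\delta Q\,J$ can be any normal vector.

The normalized pairs $(a,J)$ form a compact manifold of dimension $3n-4$. So there is a finite-dimensional family of small variations such that, near each pair, at least $3n-1$ of the equations $a^TJ(s_i)=0$ are independent. Their solution set has smaller dimension than the parameter space, and projects to a null set of parameters. Any small parameter outside that set gives (T2). Finally, take the second tube thin enough. ∎

**Theorem 4.** *Let (1) be holonomic, satisfy Assumptions 1 and 2, and have $M$ constant for $\|q\|\ge r_0$. Fix $r_1>r_0$. Let $\mathcal M_\eta$ consist of the holonomic plants with the same $g$ whose smooth inertia matrix equals $M$ for $\|q\|\ge r_1$ and is within $\eta$ of $M$ in $C^1$. The following are equivalent:*

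1. *every nonconstant geodesic of $M$ is unbounded on $[0,\infty)$;*
2. *the Landau property holds;*
3. *for some $\eta>0$, the conclusions of Theorem 1 hold throughout $\mathcal M_\eta$, with the same constants and hence the same controller;*
4. *for some $\eta>0$, each plant in $\mathcal M_\eta$ admits some delay interval and some controller achieving O1 with $d=0$ and $q^d=0$.*

*Proof.* The implication 2 ⇒ 1 was noted after Definition 1, and 3 ⇒ 4 follows from (8). A bounded nonconstant geodesic must enter $\{\|q\|\le r_0\}$ and remain there, because geodesics are straight outside this ball. So Lemma 4 and Theorem 3 give 4 ⇒ 1.

It remains to derive (L) from statement 1, uniformly on some $\mathcal M_\eta$. Let $\bar B=\{\|q\|\le r_1\}$. Every unit-speed geodesic from $\bar B$ enters the open, forward invariant set
$$\mathcal O=\{(q,\dot q):q^T\dot q>r_1\|\dot q\|\}.$$
By compactness, at a common time $s_*$ all of them lie in a compact subset of $\mathcal O$. By continuous dependence, for small $\eta$ and any plant in $\mathcal M_\eta$, each curve from $\bar B$ with unit initial speed and force at most $\eta$ also lies in $\mathcal O$ at time $s_*$.

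For such a plant, take a curve on $[0,1]$ with oscillation $A$ and force bound $\bar f$. Let $K_0$ be a large constant.

**Case (i): The speed is at most $K_0(\bar f+1)$ at some time.** Then (3) bounds it by $K(\bar f+1)$ throughout.

**Case (ii): The speed always exceeds $K_0(\bar f+1)$.** Suppose the curve meets $\bar B$ at a time $t_0\le1/2$. Rescaling time by the speed at $t_0$ shows that it lies in $\mathcal O$ at some $t_1\le3/4$. Put $a=\dot q(t_1)/\|\dot q(t_1)\|$. In the half-space $a^Tq>r_1$ we have $\|\ddot q\|\le K\bar f$. So $a^T\dot q$ stays positive, and the curve remains in this half-space until time 1.

The curve therefore avoids $\bar B$ on $[0,1/4]$ or on $[3/4,1]$. There (4) gives $\|\dot q\|\le4A+K\bar f$, and (3) bounds the speed on $[0,1]$ by $K(A+\bar f)$.

In both cases $\|\dot q\|_{[0,1]}\le K(A+\bar f+1)$. Lemma 1(a) gives (L) with a common constant. The constants in Assumption 1 are also uniform on $\mathcal M_\eta$, so statements 2 and 3 follow. ∎

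***Comparison with the existing results:***

- Unlike [5]–[7], Theorem 1 restricts neither the initial state nor the rate of the delay. It requires (L) instead.
- Unlike [1], no bound along closed-loop trajectories is assumed. Theorem 3 shows that no redesign can remove that assumption for all Euler–Lagrange systems.
- The obstruction in [12] concerns scalar-gain PID. Theorem 3 covers all causal controllers, at the price of an arbitrarily small variation of the delay. It also shows that the global results of [3], [4] cannot extend in general to arbitrarily varying delays.

## III. Application: Nonholonomic WMR and Robot Arms

Below, $A$ and $\bar f$ are the oscillation and force bound of a curve on $[0,1]$. By (3), to prove (L) it suffices to find one time at which $\|\dot q\|\le K(A+\bar f)$.

### A. Nonholonomic WMR

Consider a differential-drive robot, the type used in [1]. Let $q$ consist of the signed distance travelled and the heading, which are linear in the wheel angles. With $\dot q=(\nu,\omega)$, the reduced dynamics are
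$$F[q]=\big(m\dot\nu-b\omega^2,\;\; \bar I\dot\omega+b\nu\omega\big),$$
where $b\ge0$ is proportional to the offset of the centre of mass. Assumption 1 holds with constant $M$ and skew-symmetric $C$.

**Proposition 1.** *The WMR has the Landau property.*

*Proof.* We have $\dot\nu\ge-\bar f/m$. For $t\in[1/3,2/3]$, compare $\nu(t)$ with its averages on $[0,1/3]$ and $[2/3,1]$. This gives $|\nu(t)|\le3A+\bar f/m$. By the mean value theorem, $|\omega(t)|\le3A$ at some such $t$. ∎

Thus (7) tracks wheel angles globally under (8). Cartesian position is not covered.

### B. Two-Link Arms

**Proposition 2.** *A holonomic system satisfying Assumption 1 whose inertia depends on only one coordinate has the Landau property, with $\Lambda$ depending only on $m_1,m_2$. This includes every two-link revolute arm on a fixed base.*

*Proof.* Write $q=(x,y)$, where $y$ is that coordinate. The momentum conjugate to $x$ is $p=P(y)\dot x+b(y)\dot y$, and $\|\dot p\|\le\bar f$. Moreover,
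$$\int_0^1P^{-1}p\,dt=x(1)-x(0)+\int_{y(0)}^{y(1)}P^{-1}b\,dy$$
has norm at most $KA$. Since $\int_0^1P^{-1}dt\ge I/m_2$, it follows that $\|p\|\le K(A+\bar f)$ throughout. At some time $|\dot y|\le A$, and there $\|\dot q\|\le K(A+\bar f)$. ∎

### C. Systems without the Landau Property

**Proposition 3.** *Consider a planar three-link arm with link lengths $5,8,4$. Add a sufficiently large inertia $I_b$ at the base joint, and then a sufficiently large tip mass $m$. The arm has a closed geodesic in $\mathbb R^3$. Hence no controller satisfying (12) achieves O2, for any delay interval.*

*Proof.* In absolute angles the tip is $x=5\exp(i\theta_1)+8\exp(i\theta_2)+4\exp(i\theta_3)$. The metric is $M_0+I_b\,d\theta_1^2+m|dx|^2$, where $M_0$ belongs to the bare arm. Critical values of $x$ have modulus $1,7,9$ or $17$. So $\mathcal D=\{2\le|x|\le5\}\subset\mathbb T^3$ is a fibre bundle over an annulus.

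Fix $x$ with $|x|=r\in[2,5]$. The last two links must span $z=x-5\exp(i\theta_1)$. Since $|z|\le10<12$, the only constraint is $|z|\ge4$, that is,
$$\cos(\theta_1-\arg x)\le(9+r^2)/(10r).$$
The two elbow configurations merge at equality. So the fibre is one circle, along which $\theta_1$ has total variation
$$4\Big(\pi-\arccos\frac{9+r^2}{10r}\Big).$$
This is strictly smallest at $r=3$.

The fibre lifts to a closed curve in $\mathbb R^3$. Indeed, $\theta_1$ and $z$ retrace their paths, $\theta_2$ stays within $\pi/2$ of $\arg z$, and $\theta_3-\theta_2$ avoids $2\pi\mathbb Z$.

The fibre length $\ell(r)$ does not depend on $m$. For large $I_b$ it equals $\sqrt{I_b}$ times the above variation plus $O(1)$. Fix $I_b$ so that $\ell(3)<\min(\ell(2),\ell(5))$.

For each $m$, take a shortest loop in $\mathcal D$ homotopic to a fibre. Its length is at most $\ell(3)$, so its tip path has length at most $\ell(3)/\sqrt m$. Suppose these loops met $\partial\mathcal D$ for arbitrarily large $m$. By the Arzelà–Ascoli theorem, a subsequence would converge to a noncontractible loop in one boundary fibre, of length at most $\ell(3)$. This is impossible. So for large $m$ the minimizer is interior, and it lifts to a closed geodesic. Theorem 2 completes the proof. ∎

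The base symmetry gives this geodesic the multiplier 1. Theorem 3 therefore applies to the arm only after the arbitrarily small perturbation of Lemma 4.

An explicit plant with a trap is
$$M(q)=\big(1+4\exp(5/4-\|q\|^2)\big)I,\qquad q\in\mathbb R^2 .$$
The length of a centred circle is stationary at $\|q\|^2=5/4$, so that circle is a geodesic. It has length $5\pi$, and the Gaussian curvature along it is $6/25$. Its multipliers are $\exp(\pm i\pi\sqrt6)$, and it is a trap by Remark 2. Such an elliptic geodesic persists under $C^2$-small perturbations. Hence this plant and all nearby holonomic plants have no positive global delay limit, whatever controller is used.

## IV. Conclusion

Global tolerance of an arbitrarily varying input delay depends on the free motions of an Euler–Lagrange system. The Landau property gives a delay limit independent of the initial state, and exactly characterizes exponential damping by controllers satisfying (12). Without friction, a trap defeats every controller. When the inertia is also constant outside a ball, escape of all geodesics is the exact condition for global control robust to $C^1$ changes of the inertia. For general inertia matrices, a necessary and sufficient condition over all controllers remains open.
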